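\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1}\ }{\hfill$\Box$\par\medskip}
\def\E{\mathrm{E}}
\def\bk{\mathbf{k}}
\def\one{\mathbf{1}}

\begin{document}

\title{Mixtures of Coalescent-based Population Trees:\\ Two Topologies Are Identifiable, Three Can Mimic a Fourth at Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
RoyChoudhury showed that two lineages per population identify the coalescent-based population tree model of Nielsen et al.\ when all loci share one tree. We study how far this extends when the tree varies across loci, for bifurcating trees with a symmetric Beta-Binomial root distribution of parameter $\theta$. If the loci use at most two topologies, then two lineages per population identify these topologies, however the branch-lengths and $\theta$ vary. With three topologies no sample size is enough. For every topology of height at least four, we construct a mixture on that topology and a mixture on three other topologies that give the same allele-count distribution for all sample sizes at once. The three topologies are wrong even as unrooted trees. All loci of both mixtures have the same $\theta$, which can be any number in $(0,1)$ or almost any number above $1$.
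\end{abstract}

\section{Introduction}

A rooted population tree records how present-day populations, its tips, descend from one ancestral population. Its topology gives the order of the splits, and each branch-length measures an amount of genetic drift. In the model of \cite{nea98,rea08}, lineages coalesce along the branches and there is no mutation below the root. RoyChoudhury \cite{r13} proved that this model is identifiable once two lineages are sampled at each tip.

That theorem assumes that all loci have the same parameters. However, effective population sizes vary along the genome, so the branch-lengths may depend on the locus. Introgression may give some loci a different topology. The distribution of the data is then a mixture over trees.

Here we will show that the topologies of a mixture remain identifiable from two lineages per tip as long as there are at most two of them. Our main result is an example showing that this cannot be improved to three, whatever the sample size. In the example, one genome follows a topology $\Lambda$ at every locus and another follows $\Lambda$ at no locus. The two could not be told apart even if the exact allele frequencies of all the populations were observed.

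Mixtures have been studied extensively for substitution models, where each tip shows one of finitely many states. Non-identifiable mixtures were found in \cite{sea94,sv07,ms07}, and their convex geometry was developed in \cite{mms08}. Identifiability for generic parameters and a bounded number of classes was proven in \cite{aprs11,rs12,ls15,ks25}. The work closest to ours is \cite{ars12}. It explains mimicking by over-parameterization of a small part of the tree, and it uses linear invariants to limit what a mixture of topologies can mimic. We borrow from it the device of grafting subtrees onto a small example. To our knowledge, mixtures of topologies have not been analysed for the model of \cite{nea98,rea08}.

This model differs from substitution models in that one can sample more lineages. Each locus is one data-point, but the dimension of its distribution grows without bound with the sample size. An example valid at every sample size must therefore solve infinitely many equations with nonnegative weights, and a count of parameters does not provide one. We use the summability of the reciprocal coalescence rates. This M\"untz phenomenon was used in \cite{mfp08} to construct size histories of a single population with equal frequency spectra. We apply it to all branches at once, by the moment method of control theory \cite{fr71}.

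\section{The model}
\label{sec:model}

As in \cite{r13}, a tree with $P$ tips is $T=(\Lambda,\mathbf{\Psi},\theta)$. Here $\Lambda$ is a rooted topology, $\mathbf{\Psi}$ is the vector of branch-lengths, and $\theta>0$ is the parameter of the symmetric Beta-Binomial root distribution. At tip $z$ we sample $N_z$ lineages and count those with allele `1'. A branch that ends at a tip is \emph{pendant}, and the others are \emph{internal}. The \emph{height} of $\Lambda$ is the largest number of branches between the root and a tip.

We use the forward description of the model, which is equivalent to the coalescent description by the standard duality (see \cite{t84,bea12}). Write the allele frequency at node $x$ as $(1+Y_x)/2$. At the root (node $0$) this frequency is Beta$(\theta,\theta)$. Along each branch, $Y$ is a Wright--Fisher diffusion with generator
\[
\mathcal L=\tfrac12\,u(y)\,\partial_y^2,\qquad u(y)=1-y^2,
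\]
and semigroup $Q_\tau$. Branches evolve independently given their starting values. The allele-count at tip $z$ is Binomial$(N_z,(1+Y_z)/2)$. Thus, knowing the distribution of the counts is the same as knowing the means of all polynomials of degree at most $N_z$ in each $Y_z$.

Put $\lambda_k=k(k-1)/2$ and
\[
\psi_0=1,\qquad \psi_1=y,\qquad \psi_k=\partial_y^{\,k-2}\,u^{k-1}\quad(k\ge2).
\]
The polynomial $\psi_k$ has degree $k$ and the parity of $k$. Its coefficients are integers, and for $k\geq 1$ their absolute values sum to at most $(4k)^k$. For $k\ge2$, Rodrigues' formula gives $\psi_k=c_k\,uR_{k-2}$, where $R_n$ is the Gegenbauer polynomial $C_n^{3/2}$ scaled so that $R_n(1)=1$, and $c_k$ is a nonzero integer. These polynomials are the eigenfunctions of the diffusion:
\begin{equation}
Q_\tau\psi_k=e^{-\lambda_k\tau}\psi_k. \label{eq:eigen}
\end{equation}

A \emph{mixture} is a probability measure on bifurcating trees with a fixed set of tips and positive, finite branch-lengths. Each locus draws its own tree from the mixture. The mixture \emph{uses} a topology if that topology has positive probability. It has $k$ \emph{classes} if it is carried by $k$ trees.

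\section{Non-identifiability}

\begin{theorem}\label{thm:main}
There is a set $\Theta\subset(0,\infty)$, which contains $(0,1)$ and has complement of Lebesgue measure zero, with the following property. Let $\theta\in\Theta$ and let $\Lambda$ be a bifurcating topology of height at least four. Then there are two mixtures, with bounded branch-lengths and with root parameter $\theta$ at every locus, such that
\begin{enumerate}
\item[(i)] the first uses only $\Lambda$;
\item[(ii)] the second uses only three topologies, each different from $\Lambda$ even as an unrooted tree;
\item[(iii)] they give the same joint distribution of the tip frequencies, and hence the same distribution of allele-counts for every $(N_1,\dots,N_P)$.
\end{enumerate}
Moreover, there is $f=f(\theta)>0$ such that, for every $\eta>0$, both mixtures can be chosen to give probability at least $1-\eta$ to trees with all branch-lengths at least $f$.
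\end{theorem}

The height condition holds for every topology with $P\ge9$, and for the caterpillar whenever $P\ge5$. The theorem also gives a lower bound for finite mixtures.

\begin{corollary}\label{cor:finite}
Let $\theta\in\Theta$ and $P=5$. If $N$ lineages per tip identify the set of topologies among all mixtures with at most $k$ classes, at most three topologies and root parameter $\theta$, then $N>k^{1/5}-1$.
\end{corollary}

\begin{proof}
The distribution of the counts lies in a simplex of dimension $(N+1)^5-1$. In finite dimensions, the mean of a bounded random vector lies in the convex hull of its values. By Carath\'eodory's theorem, each mixture in Theorem \ref{thm:main} can therefore be replaced, at this sample size, by one with at most $(N+1)^5$ classes.
\end{proof}

To prove Theorem \ref{thm:main}, we will first solve the problem with signed weights. Then we will remove the negative weights by symmetrization. This creates branches of length zero, which we will remove by an iteration.

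\subsection{Trees with five tips}

Take the tips $a,b,c,d,o$ and put $I=\{a,b,c,d\}$. We will compare the \emph{caterpillar} $((((a,b),c),d),o)$ with the three \emph{balanced} topologies
\[
(((a,b),(c,d)),o),\qquad (((a,c),(b,d)),o),\qquad (((a,d),(b,c)),o).
\]
Each has three internal branches. The one from the root to the most recent common ancestor (MRCA) of $I$ is the \emph{stem}. Let $\mathcal T$ be the set of trees with one of these four topologies, nonnegative branch-lengths and a fixed root parameter $\theta$. A \emph{star} is a tree whose two internal branches below the stem have length zero. It may be regarded as balanced or as a caterpillar.

For a finite signed measure $\nu$ on $\mathcal T$, let $\|\nu\|$ be its total variation. For a polynomial $F$ put
\[
\langle\nu,F\rangle=\int \E_T\,F(Y_a,Y_b,Y_c,Y_d,Y_o)\,\nu(dT).
\]
We write $\nu\equiv\nu'$ if these values agree for all $F$.

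The products $\phi_{\bk}=\prod_z\psi_{k_z}(y_z)$ form a basis of the polynomials. If $\sum_z k_z$ is odd, then $\phi_{\bk}$ has mean zero on every tree, by the symmetry between the alleles. We sort the other products into \emph{blocks}. For $\kappa\in\{1,2,\dots\}^5$, let $U_\kappa$ be spanned by the $\phi_{\bk}$ with $\sum_zk_z$ even and $\max(k_z,1)=\kappa_z$ for all $z$. Then $\dim U_\kappa\le16$. We write $\one=(1,1,1,1,1)$.

Write a tree as $T=(T^\circ,(\tau_z))$, where $\tau_z$ is the pendant length at $z$ and $T^\circ$ is $T$ with all pendant lengths set to zero. Since $\lambda_0=\lambda_1$, Eq.\ (\ref{eq:eigen}) gives
\begin{equation}
\E_TF=\exp\Bigl(-\sum_z\lambda_{\kappa_z}\tau_z\Bigr)\,\E_{T^\circ}F,\qquad F\in U_\kappa. \label{eq:block}
\end{equation}
With $\lambda_{\bk}=\sum_z\lambda_{k_z}$ and the supremum norm on $[-1,1]^5$, define
\[
[\nu]_t=\sup_{\bk}\ e^{t\lambda_{\bk}}\,\frac{|\langle\nu,\phi_{\bk}\rangle|}{\|\phi_{\bk}\|_\infty}.
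\]
By Eq.\ (\ref{eq:block}),
\begin{equation}
[\nu]_t\le\|\nu\|\quad\mbox{if all pendant lengths under $\nu$ are at least $t$.} \label{eq:smooth}
\end{equation}
A permutation of $I$ acts on balanced trees by relabelling the tips of $T^\circ$ and leaving the vector $(\tau_z)$ unchanged. A measure on balanced trees is \emph{symmetric} if it is invariant under all $24$ permutations.

\subsection{Two estimates}

We use the following classical fact (\cite{fr71}; see \cite[Theorem 1.2]{abgt11} for this form). Suppose that $0<\mu_1<\mu_2<\cdots$, that $\inf_k(\mu_{k+1}-\mu_k)>0$ and that $\sum_k1/\mu_k<\infty$. Then there are $q_k\in L^2(0,1)$ with $\int_0^1e^{-\mu_js}q_k(s)\,ds=\delta_{jk}$, and with $\|q_k\|_{L^2}\le C_\gamma e^{\gamma\mu_k}$ for every $\gamma>0$.

Take $\mu_k=\lambda_k+1$ and $\sigma_k(ds)=e^{-s}q_k(s)\,ds$. These signed measures on $[0,1]$ satisfy
\begin{equation}
\int e^{-\lambda_js}\,\sigma_k(ds)=\delta_{jk}\quad(j,k\ge1),\qquad \|\sigma_k\|\le e^{o(k^2)}. \label{eq:sigma}
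\end{equation}

The second estimate concerns the root moments $m_{ij}=\E[\psi_i(Y_0)\psi_j(Y_0)]$. We define $\Theta$ as the set of $\theta$ for which there is a constant $C$ with
\begin{equation}
|m_{ij}|\ge(i+j+2)^{-C(i+j+1)}\quad\mbox{whenever $i+j$ is even.} \label{eq:root}
\end{equation}

\begin{proposition}\label{prop:root}
The set $\Theta$ contains $(0,1)$ and almost every $\theta>0$.
\end{proposition}

\begin{proof}
Let $0<\theta<1$. The density of $Y_0$ is proportional to $u^{\theta-1}\ge1$. The integral $\int_{-1}^1\psi_i^2\,dy$ is a positive rational number whose denominator divides $(2i+1)!$. This settles the case $i=j$.

For $i>j$ we use two standard facts \cite{aar99}. By Dougall's linearization formula, $R_nR_{n'}$ is a convex combination of the $R_l$ with $|n-n'|\le l\le n+n'$ and $l\equiv n+n'\pmod 2$. Also, $R_{2l}={}_2F_1(-l,l+\frac32;2;u)$. Integrating this series and applying the Pfaff--Saalsch\"utz sum, we get
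\begin{equation}
\frac{\int_{-1}^1u^{\omega}R_{2l}\,dy}{\int_{-1}^1u^{\omega}\,dy}
={}_3F_2\bigl(-l,l+\tfrac32,\omega+1;\,2,\omega+\tfrac32;\,1\bigr)
=\frac{(\frac12)_l\,(1-\omega)_l}{(2)_l\,(\omega+\frac32)_l}, \label{eq:saal}
\end{equation}
where $(x)_l$ is the rising factorial.

If $j\ge2$, then $\psi_i\psi_j=c_ic_ju^2R_{i-2}R_{j-2}$. We need Eq.\ (\ref{eq:saal}) with $\omega=\theta+1$ and $l\ge1$, and all these values are negative. If $j\le1$, then $\psi_i\psi_j=c_iuR_{i-2}R_j$. We need it with $\omega=\theta$ and $l\ge0$, and all these values are positive. In neither case is there cancellation. Each value has modulus at least $c^{\,l}$ for some $c=c(\theta)\in(0,1)$, and $2l\le i+j$. This proves Eq.\ (\ref{eq:root}).

Now let $\theta$ be arbitrary and $i+j=2M\ge2$. We have
\[
\E Y_0^{2l}=\prod_{s=1}^l\frac{2s-1}{2\theta+2s-1}.
\]
So $p_{ij}(\theta)=m_{ij}\prod_{s=1}^M(2\theta+2s-1)$ is an integer polynomial of degree at most $M$. It is nonzero, because different powers $y^{2l}$ contribute different degrees $M-l$. If $|p_{ij}(\theta)|<M^{-4M}$, then $\theta$ is within $M^{-4}$ of a complex zero of $p_{ij}$. These $\theta$ form a set of measure at most $2M^{-3}$. There are $2M+1$ pairs $(i,j)$ for each $M$. By the Borel--Cantelli lemma, almost every $\theta$ lies in only finitely many of these sets. After discarding the countably many zeros of the $p_{ij}$, we obtain Eq.\ (\ref{eq:root}).
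\end{proof}

For the rest of this section $\theta\in\Theta$ is fixed, and constants may depend on it.

\subsection{Signed mixtures}

For a polynomial $F$ and distinct $p,q\in I$, define two-variable polynomials
\[
D_0F(y,y')=F(y,y,y,y,y'),\qquad D_{pq}F=u(y)\,D_0(\partial_p\partial_qF).
\]

\begin{proposition}\label{prop:kernel}
Let $F\in U_\kappa$ satisfy $D_0F=0$.
\begin{enumerate}
\item[(a)] $\langle\nu,F\rangle=0$ for every symmetric $\nu$.
\item[(b)] If also $D_{pq}F=0$ for all pairs $p,q$, then $\E_TF=0$ for every $T\in\mathcal T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $J=\{z\in I:\kappa_z=1\}$ and $y_S=\prod_{z\in S}y_z$. Then $F=\Phi G$, where
\[
\Phi=\prod_{z\in I\setminus J}\psi_{\kappa_z}(y_z),\qquad G=\sum_{S\subseteq J}g_S(y_o)\,y_S.
\]
The condition $D_0F=0$ says that $\sum_{|S|=j}g_S=0$ for each $j$.

(a) By Eq.\ (\ref{eq:block}) and invariance under permutations of $J$, the value $\langle\nu,\Phi g_Sy_{S'}\rangle$ is the same for all $S'\subseteq J$ with $|S'|=|S|$. So the terms with $|S|=j$ sum to zero.

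(b) We have $D_0(\partial_p\partial_qG)=0$ for distinct $p,q\in J$. First suppose that there is $h\in I\setminus J$. Since $D_0(\partial_h\Phi)\ne0$, the equation $D_{hp}F=0$ gives $D_0(\partial_pG)=0$ for $p\in J$. Setting $y=0$ in these identities shows that $g_S=0$ for $|S|\le2$. If $|J|=3$, then $D_0(\partial_p\partial_qG)=g_J(y')y$, so $g_J=0$ as well. Thus $F=0$.

Now suppose that $J=I=\{p,q,p',q'\}$. Then
\[
0=D_0(\partial_p\partial_qG)=g_{pq}+(g_{pqp'}+g_{pqq'})\,y+g_I\,y^2.
\]
Any two of the four $g_S$ with $|S|=3$ sum to zero, so all four vanish. Hence $F=\sum_{p\in I}g_p(y_o)y_p$ with $\sum_pg_p=0$. This has mean zero, because $\E[Y_p\mid Y_0,Y_o]=Y_0$ for each $p\in I$.
\end{proof}

\begin{proposition}\label{prop:signed}
For each $t>0$ there is $C(t)<\infty$ with the following property. If $[\nu]_t<\infty$, then there is a signed measure $\nu'\equiv\nu$ on balanced trees with $\|\nu'\|\le C(t)[\nu]_t$. Its pendant lengths lie in $[t/2,t/2+1]$ and its internal lengths in $[0,1]$. If $\nu$ is symmetric, then $\nu'$ can be chosen on stars.
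\end{proposition}

\begin{proof}
Put $K=\sum_z\kappa_z$. Call a quantity that depends on $\kappa$ \emph{moderate} if its modulus is at most $e^{o(K^2)}$, uniformly in any other indices. Products of boundedly many moderate quantities are moderate, and so are sums of polynomially many. By Eqs.\ (\ref{eq:sigma}) and (\ref{eq:root}), $\|\sigma_i\|$ and $1/m_{ij}$ are moderate for indices at most $K$ (with $i+j$ even).

We first treat one block, using balanced trees with zero pendant lengths. A linear functional on $U_\kappa$ is \emph{realized} by a signed measure $\xi$ on such trees if it equals $\langle\xi,\cdot\rangle$. The \emph{cost} is $\|\xi\|$.

\medskip\noindent\emph{Step 1: realizing coefficients.}
Let $D$ be $D_0$ or some $D_{pq}$. For $F\in U_\kappa$ we can expand
\[
DF(y,y')=\sum_i h_i^D(F)\,\psi_i(y)\,\psi_{j(i)}(y').
\]
The sum is over those $0\le i\le K$ for which some $j$ has $\max(j,1)=\kappa_o$ and $i+j$ even. This $j=j(i)$ is unique. On the star with stem length $s$, the mean of $F$ is
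\begin{equation}
\sum_i e^{-\lambda_is}\,m_{i,j(i)}\,h_i^{D}(F) \label{eq:stem}
\end{equation}
with $D=D_0$.

Now give the branch above the pair $\{p,q\}$ length $\varepsilon$, and keep the branch above the other pair at length zero. Condition on the value $y$ at the bottom of the stem and the value $y'$ at the root. By Eq.\ (\ref{eq:eigen}), the conditional mean of $F$ has the form $\sum_{l=1}^Ke^{-\lambda_l\varepsilon}H_l(y,y')$. Its value at $\varepsilon=0$ is $D_0F$, and its derivative there is
\[
\tfrac12u\,D_0\bigl((\partial_p+\partial_q)^2F\bigr)=D_{pq}F-(\lambda_{\kappa_p}+\lambda_{\kappa_q})D_0F.
\]
Hence $D_{pq}F=\sum_l(\lambda_{\kappa_p}+\lambda_{\kappa_q}-\lambda_l)H_l$. Integrating $\varepsilon$ against
\[
\sum_{l=1}^K(\lambda_{\kappa_p}+\lambda_{\kappa_q}-\lambda_l)\,\sigma_l
\]
therefore realizes (\ref{eq:stem}) with $D=D_{pq}$, at moderate cost.

Next, integrate $s$ in (\ref{eq:stem}) against $\sigma_{\max(i,1)}/m_{i,j(i)}$. This realizes $h_i^D$ at moderate cost, unless $i\le1$ and $\kappa_o=1$. In that case we obtain only the combination $h_0^D+m_{11}h_1^D$. But $h_0^D=h_1^D=0$ if $D=D_{pq}$, or if $\kappa_z\ge2$ for some $z\in I$, since then $DF$ vanishes at $y=\pm1$. So the only real exception is $\kappa=\one$, $D=D_0$, $i\le1$. Note that only stars were used for $D=D_0$.

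\medskip\noindent\emph{Step 2: realizing $\nu$ on one block.}
We claim that $\langle\nu,\cdot\rangle$ is realized on $U_\kappa$ by a measure $\xi_\kappa$ with
\begin{equation}
\|\xi_\kappa\|\le M_\kappa\max_{\phi_{\bk}\in U_\kappa}|\langle\nu,\phi_{\bk}\rangle|, \label{eq:cost}
\end{equation}
where $M_\kappa$ is moderate and does not depend on $\nu$. (If $U_\kappa=0$, take $\xi_\kappa=0$.) We use all seven maps $D$ in general, and only $D_0$ if $\nu$ is symmetric.

Let $\kappa\ne\one$. Consider the functionals that send $F$ to the coefficient of a given monomial in $DF$. Each is a combination of the $h_i^D$ with moderate coefficients, so it is realized at moderate cost. Their values on the basis elements $\phi_{\bk}$ are moderate \emph{integers}. By Proposition \ref{prop:kernel}, $\langle\nu,\cdot\rangle$ vanishes on their common kernel, and so it lies in their span.

Choose a basis of this span from among these functionals. It has at most $16$ elements. Choose a nonsingular square submatrix of full size from their values on the $\phi_{\bk}$. Its determinant is a nonzero integer. By Cramer's rule, the coefficients of $\langle\nu,\cdot\rangle$ in this basis are at most a moderate multiple of the maximum in Eq.\ (\ref{eq:cost}). This proves the claim for $\kappa\neq\one$.

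For the single block $\kappa=\one$, any finite $M_\kappa$ will do, so only the span must be checked. Suppose that $F$ is annihilated by the functionals realized in Step 1 for the maps in use. Then $D_0F=c\,(yy'-m_{11})$ for some $c$. The polynomial $y_ay_o-m_{11}$ has mean zero on every tree and is annihilated by every $D_{pq}$. Applying Proposition \ref{prop:kernel} to $F-c\,(y_ay_o-m_{11})$ gives $\langle\nu,F\rangle=0$, as required.

\medskip\noindent\emph{Step 3: assembling the blocks.}
Let $\tilde\sigma_k$ be $\sigma_k$ translated by $t/2$ and multiplied by $e^{\lambda_kt/2}$. Then $\int e^{-\lambda_j\tau}\tilde\sigma_k(d\tau)=\delta_{jk}$ still holds. Define
\[
\nu'=\sum_\kappa\ \xi_\kappa(dT^\circ)\prod_z\tilde\sigma_{\kappa_z}(d\tau_z).
\]
By Eq.\ (\ref{eq:block}), the term indexed by $\kappa$ agrees with $\nu$ on $U_\kappa$ and vanishes on all other blocks. The norms $\|\phi_{\bk}\|_\infty$ are moderate. So by Eq.\ (\ref{eq:cost}), the total variation of this term is at most a moderate multiple of $e^{-t\lambda_\kappa/2}[\nu]_t$. Since $\lambda_\kappa\ge K^2/10-K/2$, the series converges in total variation, with the stated bound.
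\end{proof}

\subsection{Positive mixtures}

We will call $(\alpha,\beta)$ a \emph{positive pair} if $\alpha$ is a finite nonnegative measure on balanced trees, $\beta$ is one on caterpillars, and all branch-lengths under both lie in $(0,2]$.

\begin{proposition}\label{prop:approx}
For each $0<t\le1$ there is $C'(t)\ge1$ with the following property. If $[\nu]_t<\infty$ and $\delta>0$, then there is a positive pair with
\[
\|\alpha\|+\|\beta\|\le C'(t)[\nu]_t,\qquad [\nu-\alpha+\beta]_{t/8}\le\delta.
\]
\end{proposition}

\begin{proof}
Take $\nu'$ from Proposition \ref{prop:signed}. Let $\bar\nu$ be the sum of the $24$ images of its negative part under the permutations of $I$. Then $\bar\nu$ is symmetric and $\nu'+\bar\nu\ge0$. Only three topologies occur, because the balanced topologies form a single orbit.

By Eq.\ (\ref{eq:smooth}), $[\bar\nu]_{t/2}\le24\|\nu'\|$. A second application of Proposition \ref{prop:signed} gives a signed measure $\rho\equiv\bar\nu$ on stars. Its pendant lengths are at least $t/4$, and $\|\rho\|\le24\,C(t/2)\|\nu'\|$. Regard the stars in its negative part $\rho^-$ as balanced, and those in its positive part $\rho^+$ as caterpillars. Put
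\[
\alpha_0=\nu'+\bar\nu+\rho^-,\qquad\beta_0=\rho^+.
\]
These measures are nonnegative, and $\alpha_0-\beta_0\equiv\nu$. Their total mass is at most $C'(t)[\nu]_t$ for a suitable $C'(t)$.

Form $\alpha_\varepsilon$ and $\beta_\varepsilon$ by adding $\varepsilon\in(0,1)$ to every internal length. This is a positive pair with the same mass. Put $\Delta_\varepsilon=(\alpha_0-\beta_0)-(\alpha_\varepsilon-\beta_\varepsilon)$. By dominated convergence, $\langle\Delta_\varepsilon,\phi_{\bk}\rangle\to0$ for each $\bk$ as $\varepsilon\to0$. By Eq.\ (\ref{eq:smooth}), $[\Delta_\varepsilon]_{t/4}$ is bounded uniformly in $\varepsilon$. Only finitely many $\lambda_{\bk}$ lie below any given bound, so $[\Delta_\varepsilon]_{t/8}\to0$. Take $\varepsilon$ small enough.
\end{proof}

The bound on the mass does not depend on $\delta$. This allows us to correct the error repeatedly, even though $t$ decreases at each step.

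\begin{proposition}\label{prop:exact}
There is $C<\infty$ such that, whenever $[\nu]_1<\infty$, some positive pair satisfies $\alpha-\beta\equiv\nu$ and $\|\alpha\|+\|\beta\|\le C[\nu]_1$.
\end{proposition}

\begin{proof}
We may assume that $[\nu]_1>0$. Put $t_j=8^{-j}$ and $\nu_0=\nu$. Given $\nu_j$, apply Proposition \ref{prop:approx} with
\[
t=t_j,\qquad \delta=2^{-j-1}[\nu]_1/C'(t_{j+1}).
\]
Call the resulting pair $(\alpha^{(j)},\beta^{(j)})$, and put $\nu_{j+1}=\nu_j-\alpha^{(j)}+\beta^{(j)}$. The mass of the $j$th pair is at most $C'(1)[\nu]_1$ for $j=0$, and at most $2^{-j}[\nu]_1$ for $j\ge1$. Hence $\alpha=\sum_j\alpha^{(j)}$ and $\beta=\sum_j\beta^{(j)}$ form a positive pair of mass at most $(C'(1)+1)[\nu]_1$. Finally,
\[
|\langle\nu_j,\phi_{\bk}\rangle|\le[\nu_j]_{t_j}\|\phi_{\bk}\|_\infty\to0
\]
for each $\bk$. Thus $\alpha-\beta\equiv\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
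First let $\Lambda$ be the five-tip caterpillar. Let $\nu$ be the unit mass at the caterpillar with all lengths $1$. Proposition \ref{prop:exact} gives $\alpha\equiv\nu+\beta$. Taking $F=1$ shows that the two sides have the same positive mass, so we can normalize them to mixtures. Moments determine a distribution on $[-1,1]^5$. This proves (i)--(iii).

For the last assertion, use Carath\'eodory's theorem to choose finite mixtures $\alpha^*$ on balanced trees and $\beta^*$ on caterpillars that agree on $U_{\one}$. Let $f\in(0,1]$ be a lower bound on their branch-lengths. Add $h\ge1$ to all their pendant lengths, obtaining $\alpha_h^*$ and $\beta_h^*$. These still agree on $U_{\one}$. On every other block $\lambda_{\bk}\ge1$, so
\[
[\beta_h^*-\alpha_h^*]_1\le2e^{1-h}.
\]
Proposition \ref{prop:exact} gives $\alpha_h^*+\alpha\equiv\beta_h^*+\beta$ with $\|\alpha\|+\|\beta\|\le2Ce^{1-h}$. Choose $h$ so that this is at most $\eta$, and normalize.

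Any $\Lambda$ of height at least four is obtained from the caterpillar by replacing its tips with rooted subtrees $A,B,C,D,O$, some of which may be single tips. Give these subtrees unit branch-lengths, and graft them onto every tree of both mixtures. This applies the same Markov kernel to $(Y_a,Y_b,Y_c,Y_d,Y_o)$ on both sides, so (iii) is preserved. The unrooted tree of $\Lambda$ has a branch separating $A,B,C$ from $D,O$. None of the three other topologies has such a branch.
\end{proof}

\section{Identifiability}

We now show that the number three in Theorem \ref{thm:main} is the smallest possible.

\begin{theorem}\label{thm:two}
Suppose that $N_z\ge2$ at every tip. If two mixtures each use at most two topologies and give the same distribution of allele-counts, then they use the same topologies. The branch-lengths and $\theta$ may vary across loci in any way. With one lineage per tip, the statement is false for $P=5$.
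\end{theorem}

We write $ab|c$ for the resolution of the triple $\{a,b,c\}$ in which $c$ is the outgroup. The resolutions of all triples determine a rooted topology. A set $U$ of tips is a \emph{clade} if $pq|z$ for all distinct $p,q\in U$ and all $z\notin U$.

To prove the theorem, we will first recover the resolutions present for each triple. Then we will decide which of them belong to the same topology. This matching strategy follows \cite[Theorem 23]{mms08}, where the restrictions of the trees to larger sets of tips are assumed known. We need to find exactly what the triples leave undecided.

\subsection{Pairs of topologies with the same triples}

\begin{proposition}\label{prop:comb}
Let $\{S_1,S_2\}\ne\{S_1',S_2'\}$ be pairs of bifurcating topologies, with repetition allowed, that show the same set of resolutions on every triple. After possibly exchanging $S_1'$ and $S_2'$, there are triples $X$ and $Z$, each resolved differently by $S_1$ and $S_2$, such that $S_i'$ agrees with $S_i$ on $X$ and with $S_{3-i}$ on $Z$ $(i=1,2)$. Moreover, one of the following holds in all four topologies restricted to $X\cup Z$:
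\begin{enumerate}
\item[(I)] $X$ and $Z$ are disjoint clades;
\item[(II)] $X$ is a clade and $|X\cap Z|=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Four tips.} We first show that on four tips the triples determine the pair. For each tip, count the triples in which it is the outgroup. A topology of shape $((\cdot,\cdot),(\cdot,\cdot))$ gives every tip the count $1$. The caterpillar $(((\cdot,\cdot),c),d)$ gives $1$ to $c$, gives $3$ to $d$, and gives $0$ to the others. Add the counts of the two topologies. The integer quotients of these totals by $3$ sum to the number of caterpillars.

If there is no caterpillar, a single triple determines the pair. If there is one, the totals determine it, and the remaining resolutions determine the other topology. If there are two, the quotients and remainders give the multisets $\{d,d'\}$ and $\{c,c'\}$. The way to match them is in doubt only if all four tips are distinct. In that case the triple $\{c,c',d'\}$ has outgroups $c,d'$ under one matching and $c',d'$ under the other.

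\emph{Colours.} Return to any number of tips. Let $\mathcal D$ be the set of triples on which $S_1$ and $S_2$ differ. Outside $\mathcal D$ all four topologies agree. Colour a triple in $\mathcal D$ red if $S_1'$ agrees with $S_1$ on it, and blue otherwise. Both colours occur, because the pairs differ. Call two triples in $\mathcal D$ adjacent if they share two tips. By the four-tip case, each connected component has one colour. The \emph{support} of a component is the union of its triples.

\emph{Each support $U$ is a clade of all four topologies.} Let $\{a,b,c\}$ belong to the component and let $z\notin U$. The three other triples in $\{a,b,c,z\}$ are not in $\mathcal D$. Suppose that $z$ is not the outgroup of these four tips in $S_1$. After relabelling, $S_1$ shows either $az|b$ and $az|c$, or $ab|z$ and $az|c$, and $S_2$ shows the same. In the first case each topology resolves $\{a,b,c\}$ as it resolves $\{z,b,c\}$. In the second case both show $ab|c$. Either case contradicts $\{a,b,c\}\in\mathcal D$. So $pq|z$ holds in all four topologies whenever $p,q$ lie in one triple of the component. This relation between $p$ and $q$ is transitive, so it holds throughout $U$.

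\emph{Different components have different supports.} Restrict $S_1$ and $S_2$ to a support $U$. Each restriction splits $U$ into two sides at its root. Let the \emph{type} of a tip be the pair of sides containing it. By connectivity, a component with support $U$ contains a triple with at least two types. If the two splits were equal, that triple would not be in $\mathcal D$. So they differ, and there are three or four types.

Every triple with three different types is in $\mathcal D$. These triples are connected, since one may replace a tip by another of the same type or of the unused type. Any triple of $\mathcal D$ with two types is adjacent to one of them. So only one component has support $U$.

\emph{Conclusion.} Take a red and a blue component. Their supports are distinct clades. If they are disjoint, any triples $X,Z$ from the two components give (I). Otherwise the supports satisfy $U'\subsetneq U$. No triple in $\mathcal D$ has exactly two tips in the common clade $U'$. So a triple inside $U'$ is adjacent only to triples inside $U'$. Hence every triple of the component with support $U$ has at most one tip in $U'$. Take $X$ from the component with support $U'$, and take $Z$ from the other component so that it meets $X$. This gives (II). Finally, exchange $S_1'$ and $S_2'$ if necessary to make $X$ red.
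\end{proof}

\subsection{Identifiability of two topologies}

For three tips define $\chi(a,b;c)$ to be $1$ for $ac|b$, $-1$ for $bc|a$, and $0$ for $ab|c$. We will read products of these signs from means of polynomials. The polynomials are higher-order relatives of the $f$-statistics of \cite{pea12}; second moments are used to locate the root in \cite{wlw22}.

\begin{proposition}\label{prop:sign}
Consider one bifurcating tree with positive branch-lengths, restricted to the distinct tips named below.
\begin{enumerate}
\item[(I)] If $\{a,b,c\}$ and $\{a',b',c'\}$ are clades, then $\E[(Y_a-Y_b)Y_c\,(Y_{a'}-Y_{b'})Y_{c'}]$ has sign $\chi(a,b;c)\,\chi(a',b';c')$.
\item[(II)] If $\{a,b,c\}$ is a clade and $d,e$ are two other tips, then $\E[(Y_a-Y_b)\,u(Y_c)\,(Y_d-Y_e)]$ has sign $-\chi(a,b;c)\,\chi(d,e;a)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\Gamma_\tau g=Q_\tau(yg)-yQ_\tau g$. Let $x$ be the MRCA of $a,b,c$, and let $\tau$ be the length of the internal branch of their subtree. If $g$ is an eigenfunction, then conditioning at the inner node of this subtree gives
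\begin{equation}
\E[(Y_a-Y_b)\,g(Y_c)\mid Y_x]=\chi(a,b;c)\,\gamma\,\Gamma_\tau g(Y_x) \label{eq:gamma}
\end{equation}
for a constant $\gamma>0$. The functions $y$, $u$, $yu$ and $w=u^2-\frac45u$ are eigenfunctions with rates $0$, $1$, $3$ and $6$. Since $y^2=1-u$ and $y^2u=u/5-w$, we get
\begin{align*}
\Gamma_\tau y&=(1-e^{-\tau})\,u,\\
\Gamma_\tau u&=-(e^{-\tau}-e^{-3\tau})\,yu,\\
\Gamma_\tau(yu)&=\tfrac15(e^{-\tau}-e^{-3\tau})\,u+(e^{-3\tau}-e^{-6\tau})\,w.
\end{align*}

For (I), apply Eq.\ (\ref{eq:gamma}) with $g=y$ to both clades, with MRCAs $x$ and $x'$. What remains is $\E[u(Y_x)u(Y_{x'})]$. This is a positive multiple of the mean of $u^2$ at the MRCA of $x$ and $x'$, so it is positive.

For (II), apply Eq.\ (\ref{eq:gamma}) with $g=u$. Then apply it to the triple $d,e,x$ with $g=yu$. It remains to show that $\Gamma_\tau(yu)$ has positive mean at every node. At the root,
\[
\frac{\E u^2}{\E u}=\frac{\theta+1}{\theta+3/2}>\frac23,
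\]
so $\E w\ge-\frac2{15}\E u$. Drift preserves this inequality, because $\E w$ decays faster than $\E u$. Therefore
\[
\E\,\Gamma_\tau(yu)\ge\frac{\E u}{15}\,\bigl(3e^{-\tau}-5e^{-3\tau}+2e^{-6\tau}\bigr)>0,
\]
by strict convexity of $\lambda\mapsto e^{-\lambda\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
On a tree showing $ab|c$, Eq.\ (\ref{eq:gamma}) with $g=y$ gives
\[
\E Y_aY_b>\E Y_aY_c=\E Y_bY_c.
\]
In a mixture on at most two topologies, at least one resolution of each triple is absent. So $ab|c$ is present exactly when the mixture mean of $Y_aY_b$ exceeds the smallest of the three means. Hence the two mixtures show the same resolutions on every triple.

Suppose that their sets of topologies differ, and take $X,Z$ from Proposition \ref{prop:comb}. Label $X=\{a,b,c\}$ so that $S_2$ and $S_2'$ show $ab|c$. Label $Z=\{a',b',c'\}$ in case (I), and $Z\setminus X=\{d,e\}$ in case (II). In case (II), all tips of the clade $X$ are resolved in the same way with $d$ and $e$. Let $F$ be the corresponding polynomial in Proposition \ref{prop:sign}. It has degree at most two in each variable, so the two mixtures give it the same mean.

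The mean of $F$ is zero on every tree of topology $S_2$ or $S_2'$. On $S_1$ and $S_1'$, the factor $\chi(a,b;c)$ has the same nonzero value. The other factor has different values, because $S_1$ and $S_1'$ resolve $Z$ differently. So the two mixture means have different signs in $\{-1,0,1\}$. This is a contradiction.

For the last assertion, give every branch length $1$ and fix $\theta$. Compare the equally weighted mixtures of
\[
((((a,b),c),d),e),\quad((((a,c),b),e),d)
\]
and of
\[
((((a,b),c),e),d),\quad((((a,c),b),d),e).
\]
With one lineage per tip we see only the means of $\prod_{z\in S}Y_z$, and these vanish for odd $|S|$. Let $|S|$ be even. If $|S\cap\{a,b,c\}|\ne2$, the mean does not depend on the resolution of $\{a,b,c\}$. Otherwise $S$ contains both or neither of $d,e$, and the mean does not depend on their order. In both cases the mixtures agree.
\end{proof}

\subsection{Identifiability of an unmixed tree}

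In Theorem \ref{thm:main}, the branch-lengths on the mimicked topology $\Lambda$ vary across loci. This cannot be avoided.

\begin{proposition}\label{prop:single}
Let $P\ge2$ and $N_z\ge3$ at every tip. Suppose that a mixture with root parameter $\theta$ at every locus gives the same distribution of allele-counts as one bifurcating tree $T$ with positive branch-lengths and the same $\theta$. Then the mixture is concentrated on $T$.
\end{proposition}

\begin{proof}
Let $d_b$ be the distance from the root to tip $b$, and $d_{ab}$ the distance from the root to the MRCA of $a,b$. On each tree, $\E[1-Y_aY_b]=e^{-d_{ab}}\E u(Y_0)$. So two tips separated by the root of $T$ are separated by the root almost surely under the mixture. If the root of $T$ separates $o$ from $b$, then on almost every tree
\[
\E u(Y_b)=e^{-d_b}\E u(Y_0),\qquad \E[Y_bu(Y_b)Y_o]=e^{-3d_b}\E[Y_0^2u(Y_0)].
\]
By the equality case of Jensen's inequality, $d_b$ almost surely has its value in $T$. If $a$ is on the same side as $b$, then also
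\[
\E[Y_au(Y_b)Y_o]=e^{-d_b-2d_{ab}}\E[Y_0^2u(Y_0)].
\]
So the first two moments of $e^{-d_{ab}}$ are those of $T$, and $d_{ab}$ almost surely has its value in $T$. These distances determine the tree.
\end{proof}

\section{Discussions}

The identifiability of the topology in \cite{r13} survives arbitrary variation of branch-lengths and of $\theta$, and it survives a second topology, with the same two lineages per tip. With a third topology it fails at every sample size. Thus, without assumptions on how drift varies along the genome, even a perfect fit of a single topology to the joint frequency spectrum does not show that any locus follows that topology. Theorem \ref{thm:main} is an existence result, and it does not say that such mixtures are typical.

Some restriction on $\theta$ is needed for our five-tip example. For the uniform root distribution ($\theta=1$), $\E w=0$ at every node. Put
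\[
F=1-y_ay_by_cy_d-\frac15\sum_{\{p,q\}\subset I}(1-y_py_q).
\]
Let $v$ be the mean of $u$ at the bottom of the stem, and let the other two internal branches have lengths $-\log s_1$ and $-\log s_2$. On a balanced tree,
\[
\E F=-\tfrac45\,v\,(1-s_1)(1-s_2)<0.
\]
On the caterpillar, with $s_1$ belonging to the branch above $\{a,b,c\}$,
\[
\E F=\tfrac15\,v\,(1-s_1)\bigl(2-s_1s_2(1+s_1)\bigr)>0.
\]
So at $\theta=1$ one lineage per tip separates these two families, while for every $\theta<1$ no sample size does. We have not determined whether other topologies can mimic $\Lambda$ when $\theta=1$.

In our construction, an arbitrarily small fraction of loci may have branch-lengths arbitrarily close to zero, and the pendant lengths at the other loci grow as that fraction shrinks. We do not know whether mimicking at every sample size is possible with a common positive lower bound on all branch-lengths. We also do not know the best exponent in Corollary \ref{cor:finite}.

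\end{document}
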